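# The Exact Signal Gap for Nonparametric Independence Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal nonparametric screening recovers the important predictors when their marginal signals exceed a level $C_n$ and the signals of the others stay below a tolerance $D_n$. Feng, Wu and Stefanski proved this when $C_n\gg(\log p/n)^{2/5}\ge D_n$. For every vanishing tolerance, we determine the smallest gap $C_n-D_n$ that permits selection consistency. The result includes the exact constant, except in one critical range where it gives the exact order. A favored bandwidth criterion attains the boundary and adapts to the smoothness of each predictor. It allows unknown designs, heteroscedastic errors and arbitrary dependence among predictors. Below the boundary, the worst-case success probability of every procedure tends to zero.

*Keywords:* bandwidth, minimax boundary, selection consistency, tolerant testing, variable screening

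*2020 MSC:* 62G08, 62G10, 62C20

## 1. Introduction

When the number $p$ of predictors far exceeds the sample size $n$, a regression analysis often starts by examining one predictor at a time. Fan and Lv (2008) developed this approach for linear models. Later versions use splines (Fan et al., 2011), distance correlation (Li et al., 2012) and local empirical likelihood (Chang et al., 2016). Chatterjee et al. (2026) give a sequential version based on nearest neighbors.

Feng et al. (2018) select a predictor when an information criterion favors a small bandwidth over an infinite one. Their measure of signal is $\theta_j=\operatorname{Var}\{E(Y\mid X_j)\}$. Their Theorem 3 assumes two bounded derivatives, $\theta_j>C_n$ for the important predictors and $\theta_j<D_n$ for the others. It gives selection consistency when
$$C_n\gg\delta_n^{-1}(\log p/n)^{2/5}\ge D_n,\tag{1}$$
where $\delta_n$ bounds the marginal densities from below. The tolerance $D_n$ matters because an unimportant predictor acquires marginal signal through its dependence on the important ones.

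Optimality results are available when the unimportant components vanish exactly. They rest on the testing theory of Ermakov (1990) and Ingster (1993). Comminges and Dalalyan (2012) give tight conditions for nonparametric variable selection. Ingster and Stepanova (2014) find the sharp boundary for additive signals in Gaussian white noise over Sobolev ellipsoids of order $r$, when $\log p=o(n^{1/(2r+1)})$; see also Butucea and Stepanova (2017). Comminges and Dalalyan (2013) obtain sharp constants for a single test over ellipsoids under a uniform random design. For positive tolerance, Canonne et al. (2022) and Kania et al. (2025) study the rates of a single test, which interpolate between those of testing and of functional estimation. These results do not give the sharp form of (1).

This paper makes two contributions. The first is the boundary $\Delta_n$ for the gap $C_n-D_n$, with a matching lower bound in the screening model itself. Suppose there are $s$ important predictors, whose marginal regression functions have second derivatives bounded by $L$. Let $\sigma^2$ bound the conditional second moments of the centered response, and put
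$$t=\sqrt{2\log p}+\sqrt{2\log s},\qquad \rho=L^{2/9}(\sqrt2\,\sigma^2t/n)^{8/9}.$$
For $\log p=o(n^{1/5})$, the boundary has three phases.

| Tolerance | Smallest gap $C_n-D_n$, to first order |
|---|---|
| $D_n\ll\rho$ | $\Gamma_2(0,0)\,\rho$ |
| $\rho\ll D_n\ll n\rho^2/t^2$ | $\Gamma_2(\infty,0)\,\rho$ |
| $D_n\gg n\rho^2/t^2$ | $2\sigma t\sqrt{D_n/n}$ |

The function $\Gamma_2$ has a variational formula, which also describes the transitions between the phases. Both constants in the table lie between $0.715$ and $0.733$. For $\log p\gg n^{1/5}$, the boundary is $\sqrt{C_n}-\sqrt{D_n}\sim\sigma t/\sqrt n$. In particular, take the tolerance $D_n=(\log p/n)^{2/5}$ from (1). The requirement $C_n/D_n\to\infty$ is then replaced by a gap of order $(\log p/n)^{7/10}$, so that $C_n/D_n$ may tend to one.

The second contribution is a modified favored bandwidth criterion that attains the boundary without knowing $s$ or the smoothness. Each predictor may have its own integer order of smoothness, which addresses a question raised in the discussion of Feng et al. (2018). The associated ranking does not need $D_n$ either.

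Section 2 defines the criterion, and Section 3 proves the upper and lower bounds. Section 4 treats ranking and computation. Section 5 describes what remains open.

## 2. Method

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^p$. The set $S$ of important predictors is such that $Y$ and $\mathbf X_{S^c}$ are independent given $\mathbf X_S$. Assume $|S|\le s$, where $1\le s\le p$. Write
$$g_j(x)=E(Y\mid X_j=x),\qquad \theta_j=\operatorname{Var}g_j(X_j)=\operatorname{Var}Y-E\operatorname{Var}(Y\mid X_j),$$
and put $t_0=\sqrt{2\log p}$, $t_1=\sqrt{2\log s}$, $t=t_0+t_1$ and $\nu=n/\log p$.

We let each predictor choose the shape of its smoother as well as the bandwidth. For an integer $r\ge1$, let $\mathcal W_r$ be the set of positive semidefinite matrices $W=I_r\oplus W'$, of any finite size $d\ge r$. Write $w=\|W\|\ge1$ for the operator norm.

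Given $j$, $m$ and $W$, split $[0,1]$ into $m$ equal bins. In each bin, apply Gram–Schmidt to the vectors $(X_{ij}^k)_i$, $k=0,\dots,d-1$, and let $\Phi$ be the resulting matrix with orthonormal columns. The smoothing matrix $A=A_j(m,W)$ is block diagonal with blocks $\Phi W\Phi^T$. Whatever the design,
$$A\mathbf 1=\mathbf 1,\qquad\|A\|=w,\qquad\operatorname{tr}A^2=m\operatorname{tr}W^2.$$
We estimate the explained variance by
$$\hat\theta_j(m,W)=\frac1n\sum_{i\ne k}A_{ik}(Y_i-\bar Y)(Y_k-\bar Y).$$

Fix a list $W_1,W_2,\dots$ of all members of $\mathcal W_1$ with rational entries. Repetitions are allowed, and $W_k$ must have size at most $k$. The candidate pairs are
$$W=W_k\quad(k\le\log n),\qquad m=\lceil(1+1/\log n)^l\rceil\le n\quad(l=0,1,\dots).$$
There are $O(\log^3n)$ of them. A candidate is *admissible* for $j$ if every bin contains at least $d$ distinct design points and
$$(m+\log p)\max_iA_{ii}\le(\log n)^{-3}.\tag{2}$$

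Let $\sigma^2$ be the bound in Condition 2 below, and let $\eta_n=(\log n)^{-1/3}$. Define
$$V(\theta)=4\sigma^2n\theta+2\sigma^4m\operatorname{tr}W^2,$$
$$\operatorname{pen}(m,W)=wD_n+\frac{1+\eta_n}{n}\Big\{t_0\sqrt{V(w^2D_n)}+w\sigma^2t_0^2\Big\}.\tag{3}$$
The information criterion is
$$IC_j(\infty)=\frac1n\sum_i(Y_i-\bar Y)^2,\qquad IC_j(m,W)=IC_j(\infty)-\hat\theta_j(m,W)+\operatorname{pen}(m,W).$$
We select the predictors that favor some finite bandwidth $1/m$:
$$\hat S=\{j:\ IC_j(m,W)<IC_j(\infty)\text{ for some admissible }(m,W)\}.$$

## 3. Theory

The distribution may change with $n$, while the constants in the conditions stay fixed. Thus $c$ and $C$ denote positive constants that do not depend on $n$.

**Condition 1.** *We have $p\ge n$, $\log p\le n^\alpha$ for some $\alpha<1$, and $0\le D_n\to0$.*

**Condition 2.** *For every $j$, almost surely,*
$$E\{(Y-EY)^2\mid X_j\}\le\sigma^2,\qquad E[\exp\{(Y-EY)^2/K^2\}\mid X_j]\le2.$$

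Condition 2 holds for every bounded response. Its tail bound is a conditional version of Condition 6 of Feng et al. (2018), whose proof of their Proposition 1 takes the residuals to be bounded.

The procedure is invariant under shifts of $Y$, so we take $EY=0$. When one predictor $j$ is under discussion, write $g_i=g_j(X_{ij})$, $e_i=Y_i-g_i$ and $\sigma_i^2=E(e_i^2\mid X_{ij})$. Bold letters denote the corresponding vectors. By Condition 2,
$$\sigma_i^2+g_i^2\le\sigma^2.\tag{4}$$
For a matrix $B$, let $B^\circ$ be $B$ with its diagonal set to zero.

### 3.1. Unimportant predictors

The first lemma has the form of the chi-square bounds of Laurent and Massart (2000) and Birgé (2001). Its proof uses truncated Gaussian linearization, as in Spokoiny and Zhilova (2013). Inequality (4) lets us absorb the randomness of the design without changing the leading constants.

**Lemma 1.** *Assume Condition 2 and $\theta_j\le D$. Let $B$ be a positive semidefinite matrix determined by $X_{1j},\dots,X_{nj}$. Suppose that, for nonrandom positive $N$, $F$ and $a$,*
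$$\|B\|\le1,\qquad\operatorname{tr}B\le N,\qquad\operatorname{tr}B^2\le F,\qquad\max_iB_{ii}\le a.$$
*There are constants $c,C$, depending only on $(\sigma,K)$, with the following property. If $x\ge\log n$ and $ax\le c$, then with probability at least $1-5e^{-x}$,*
$$\mathbf Y^TB^\circ\mathbf Y\le nD+2\sqrt{xv_0}+2\bar\sigma^2x+C\sqrt{ax}\,N,$$
*where $\bar\sigma^2=\sigma^2+C\sqrt{ax}$ and $v_0=\bar\sigma^4F+2\bar\sigma^2nD$.*

*Proof.* Put $\lambda=(2\bar\sigma^2+\sqrt{v_0/x})^{-1}$ and $\tau=C_1\sqrt{ax}$. For any $\bar\sigma\ge\sigma$, we have $\lambda\le1/(2\sigma^2)$ and $\lambda^2nD\le x/(2\sigma^2)$.

The rows of $B$ have Euclidean norm at most $\sqrt a$. Bernstein's inequality and the sub-Gaussian tail bound give
$$\|\mathbf g\|^2\le2nD+Cx,\qquad\|B\mathbf e\|_\infty\le C\sqrt{ax}$$
outside an event of probability $3e^{-x}$. Hence, for large $C_1$, the event $\mathcal A=\{2\lambda\|B\mathbf Y\|_\infty\le\tau/2\}$ has probability at least $1-3e^{-x}$.

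Given the data, let $\xi\sim N(0,2\lambda B)$. For large $C_1$, $P_\xi(\|\xi\|_\infty\le\tau/2)\ge1/2$. Therefore, on $\mathcal A$,
$$E_\xi\big[e^{\xi^T\mathbf Y}1\{\|\xi\|_\infty\le\tau\}\big]=e^{\lambda\mathbf Y^TB\mathbf Y}P_\xi(\|\xi+2\lambda B\mathbf Y\|_\infty\le\tau)\ge\tfrac12e^{\lambda\mathbf Y^TB\mathbf Y}.\tag{5}$$

Let $c_i=\lambda B_{ii}\le\tau$. For $|z|\le\tau$, Taylor's theorem and Condition 2 give
$$\log E(e^{zY_i-c_iY_i^2}\mid X_{ij})\le zg_i+\tfrac12z^2(\sigma_i^2+C\tau)-c_i(\sigma_i^2-C\tau).\tag{6}$$
Put $\Sigma=\operatorname{diag}(\sigma_i^2+C\tau)$. By (4), we may choose the constant in $\bar\sigma^2$ so that $\Sigma_{ii}\le\bar\sigma^2-g_i^2$.

If $B$ is invertible, then
$$E_\xi e^{\xi^T\mathbf g+\xi^T\Sigma\xi/2}=\det(I-2\lambda B\Sigma)^{-1/2}\exp\{\lambda\mathbf g^T(B^{-1}-2\lambda\Sigma)^{-1}\mathbf g\}.$$
Use $B^{-1}\succeq I$ and $-\frac12\log(1-2y)\le y+y^2/(1-2y)$. The logarithm of the last display is at most
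$$\lambda\operatorname{tr}(B\Sigma)+\frac{\lambda^2\bar\sigma^4F}{1-2\lambda\bar\sigma^2}+\sum_i\frac{y_i}{1+2y_i},\qquad y_i=\frac{\lambda g_i^2}{1-2\lambda\bar\sigma^2}.\tag{7}$$
By continuity, this bound also holds for singular $B$.

Now $y/(1+2y)\le\log(1+y)$, and the $y_i$ are independent. Combining (5)–(7) and averaging over the design gives
$$E\big(e^{\lambda\mathbf Y^TB^\circ\mathbf Y}1_{\mathcal A}\big)\le2\exp\Big\{C\lambda\tau N+\frac{\lambda^2\bar\sigma^4F+\lambda nD}{1-2\lambda\bar\sigma^2}\Big\}=2e^{\lambda(C\tau N+nD+\sqrt{xv_0})}.$$
Markov's inequality finishes the proof, since $x/\lambda=2\bar\sigma^2x+\sqrt{xv_0}$. ∎

**Theorem 1.** *Under Conditions 1 and 2, with probability tending to one, $\hat S$ contains no $j$ with $\theta_j\le D_n$.*

*Proof.* Since $A\mathbf 1=\mathbf 1$,
$$n\hat\theta_j=\mathbf Y^TA^\circ\mathbf Y-n\bar Y^2+2\bar Y\sum_iA_{ii}Y_i-\bar Y^2\operatorname{tr}A.$$
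For an admissible pair, (2) gives $\operatorname{tr}A\le n$ and $\sum_iA_{ii}^2\le w$. Thus, simultaneously for all predictors and all admissible pairs,
$$|n\hat\theta_j-\mathbf Y^TA^\circ\mathbf Y|\le w\,\Xi,\qquad\Xi=2n\bar Y^2+2|\bar Y|\|\mathbf Y\|=O_p(1).\tag{8}$$

Apply Lemma 1 with $B=A/w$ when the pair is admissible, and with $B=0$ otherwise. Take
$$x=\log p+4\log\log n,\quad N=m\log n,\quad F=\frac{m\operatorname{tr}W^2}{w^2}\ge m,\quad a=\frac{(\log n)^{-3}}{m+\log p}.$$
Then $x/\log p$ and $\bar\sigma^2/\sigma^2$ are $1+o(\eta_n)$, and $\sqrt{ax}\,N=o(\eta_n)\sqrt{xF}$. Also $\Xi=o_p(\eta_nt_0^2)$. The bound of Lemma 1 therefore implies $\hat\theta_j\le\operatorname{pen}$, apart from a single event of vanishing probability that controls $\Xi$. The union bound over predictors and candidates costs $O(pe^{-x}\log^3n)=o(1)$. ∎

Theorem 1 needs neither densities nor smoothness. We impose these only on the important predictors.

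### 3.2. Important predictors

Let $H_r$ be the class of functions, on the interval under discussion, that have an absolutely continuous derivative of order $r-1$ and satisfy $|\phi^{(r)}|\le1$ almost everywhere.

**Condition 3.** *For $j\in S$, we have $g_j/L_j\in H_{r_j}$. The $r_j$ belong to a fixed finite set of positive integers, and the $L_j$ to a fixed compact subset of $(0,\infty)$. The $X_j$, $j\in S$, have densities $f_j$ with a fixed common modulus of continuity. These satisfy $f_j\ge\nu^{-2/5}$ if $r_j\ge2$, and $f_j\ge\nu^{-1/6}$ if $r_j=1$.*

For $r_j=2$, the assumptions on the densities follow from Conditions 3 and 5 of Feng et al. (2018). Those authors place the smoothness assumption on $f_jg_j$. This implies ours when their $\delta_n$ is bounded away from zero.

For given $(r,L)$, define $m_*$ and $\rho$ by
$$\rho=L^2m_*^{-2r}=\frac{\sigma^2t\sqrt{2m_*}}{n},\qquad\text{so that}\qquad\rho=L^{2/(4r+1)}\Big(\frac{\sqrt2\,\sigma^2t}{n}\Big)^{4r/(4r+1)}.\tag{9}$$
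Put $\bar m=\min(m_*,\nu^{1/(2r)}\log n)$.

We let $W\in\mathcal W_r$ act on $L^2[0,1]$ through the first $d$ orthonormal Legendre polynomials, and as zero on their orthogonal complement. Its worst-case loss of signal is
$$b(W)=\sup_{\phi\in H_r}\langle\phi,(I-W)\phi\rangle.$$
Subtracting a Taylor polynomial from $\phi$ shows that $0\le b(W)\le1$.

In the next two lemmas, Conditions 1–3 hold and $j=j_n\in S$ has $r_j=r$ and $L_j=L$. The matrix $W\in\mathcal W_r$ is fixed and rational. The candidate $m$ tends to infinity with $m=O(\bar m)$. We write $\theta=\theta_j$ and $\beta=nL^2m^{-2r}$.

**Lemma 2.** *For large $n$, there is an event $\mathcal E$ of probability at least $1-p^{-2}$, determined by the design, on which $(m,W)$ is admissible and*
$$\sum_iA_{ii}^2=o(1),\qquad\|(I-A)\mathbf g\|^2\le C\beta,\qquad\mathbf g^T(I-A)\mathbf g\le\{b(W)+o(1)\}\beta.$$

*Proof.* Let $\delta$ be the lower bound on $f_j$. We have
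$$\frac{m(m+\log p)}{n\delta}=O(n^{-c}).\tag{10}$$
For $r\ge2$, this follows from $m=O(\nu^{1/4}\log n)$ and $n^{1-\alpha}\le\nu\le n$. For $r=1$, use $m=O(\nu^{1/2}\log n)$ for the term $m\log p$, and $m=O(n^{2/5})$ for the term $m^2$.

Split every bin into $\lceil\log n\rceil$ equal cells. Let $\mathcal E$ be the event that all cell counts are within a factor $1\pm1/\log n$ of their means. By (10) and Chernoff's bound, $P(\mathcal E)\ge1-p^{-2}$.

By Markov's inequality for polynomials, a polynomial $q$ of degree less than $d$ satisfies $|q|\ge\frac12\sup|q|$ on a subinterval occupying a fixed fraction of a bin. Hence, on $\mathcal E$, its sum of squares over the design points of the bin is at least $c(n\delta/m)\sup q^2$. It follows that $\max_iA_{ii}\le Cm/(n\delta)$. With (10), this gives admissibility and the first bound.

The matrix $A$ fixes polynomials of degree less than $r$ in each bin. We may therefore replace $g_j$ by its Taylor remainder. After the bin is rescaled to $[0,1]$, the remainder is $Lm^{-r}\psi$, where $\psi\in H_r$ is bounded by one and is 1-Lipschitz. This gives the second bound.

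Consider a bin with $n_b$ points and rescaled empirical law $P$. Its contribution to $\mathbf g^T(I-A)\mathbf g$ is
$$n_bL^2m^{-2r}\Big(\int\psi^2dP-\mathbf c^TW\mathbf c\Big),$$
where $\mathbf c$ lists the coefficients of $\psi$ in the orthonormal polynomials of $P$. The bracket is at most one. As $P$ tends weakly to the uniform law, the bracket tends to $\langle\psi,(I-W)\psi\rangle$, uniformly over these $\psi$.

Fix $\eta>0$. By equicontinuity, on $\mathcal E$ this convergence holds uniformly over the bins where $\min f_j\ge\eta$. The other bins contain at most $\{\eta+o(1)\}n$ points. Letting $\eta\downarrow0$ proves the third bound. ∎

**Lemma 3.** *Suppose $n\theta\ge c\log p$. The following bounds hold outside an event of probability $o(1/s)$.*

*(a) If $n\theta/\log p\to\infty$, then*
$$\mathbf Y^TA^\circ\mathbf Y\ge n\theta-\{b(W)+o(1)\}\beta-Ct\sqrt\beta-\{t_1+o(t)\}\sqrt{V(\theta)}.$$

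*(b) If $W=I_r$, then*
$$\mathbf Y^TA^\circ\mathbf Y\ge\big[\{1-o(1)\}\sqrt{n\theta}-\sigma t_1-C\sqrt\beta\big]_+^2-Cm.$$

*Proof.* Put $x_1=\log s+\sqrt{\log p}$. Then $e^{-x_1}=o(1/s)$ and $\sqrt{2x_1}=t_1+o(t)$. We work on $\mathcal E$.

(a) With $\mathbf h=(I-A^\circ)\mathbf g$, we have
$$\mathbf Y^TA^\circ\mathbf Y=U-\mathbf g^T\mathbf h-2\mathbf h^T\mathbf e,\qquad U=\|\mathbf g\|^2+2\mathbf g^T\mathbf e+\mathbf e^TA^\circ\mathbf e.$$
Outside an event of probability $O(p^{-2})$, we have $\|\mathbf g\|^2\le2n\theta$ and $|\mathbf h^T\mathbf e|\le Ct\|\mathbf h\|$. Lemma 2 then gives
$$\mathbf g^T\mathbf h+2\mathbf h^T\mathbf e\le\{b(W)+o(1)\}\beta+Ct\sqrt\beta+o(t)\sqrt{V(\theta)}.$$
It remains to bound $U$.

Given the design, $U-\|\mathbf g\|^2$ is a sum of independent centered variables $Z_b$, one for each bin. Each $Z_b$ is the sum of a linear part and a quadratic part, and the two parts are uncorrelated. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), the quadratic part has sub-exponential norm at most $C(\operatorname{tr}W^2)^{1/2}$. We claim that for each $\eta>0$ and all sufficiently small $\lambda>0$,
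$$\log E(e^{-\lambda Z_b}\mid\text{design})\le\lambda^2\Big\{\sigma^4\operatorname{tr}W^2+\eta+2\sum_{i\in b}(\sigma_i^2+\eta)g_i^2\Big\}.\tag{11}$$

Hölder's inequality, with exponent $1+\eta'$ on the linear part, bounds the left side by
$$2(1+\eta')\lambda^2\sum_{i\in b}(\sigma_i^2+C\lambda)g_i^2+C\lambda^2/\eta'.$$
Choosing $\eta'$ small and then $M$ large proves (11) when $\sum_{i\in b}g_i^2>M$. In the other bins, $Z_b$ has bounded sub-exponential norm. The left side is then at most $\lambda^2\operatorname{Var}(Z_b\mid\text{design})/2+C_M\lambda^3$, and (11) follows again.

To average over the design, put $y=\lambda g_i^2-2\lambda^2(\sigma_i^2+\eta)g_i^2$, which lies in $[0,\lambda g_i^2]$. By (4),
$$e^{-y}\le1-y+y^2/2\le1-\lambda g_i^2+2\lambda^2(\sigma^2+\eta)g_i^2.$$
Thus, as $\lambda\to0$,
$$E(e^{-\lambda U}1_{\mathcal E})\le\exp\big[-\lambda n\theta+\{1+o(1)\}\lambda^2V(\theta)/2\big].$$
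Take $\lambda=\{2x_1/V(\theta)\}^{1/2}$, which tends to zero, and apply Markov's inequality.

(b) Here $A$ is an orthogonal projection. If $A\mathbf g\ne0$, put $\mathbf a=A\mathbf g/\|A\mathbf g\|$, and otherwise put $\mathbf a=0$. Then
$$\|A\mathbf Y\|\ge\|A\mathbf g\|+\mathbf a^T\mathbf e\ge\|\mathbf g\|-C\sqrt\beta+\mathbf a^T\mathbf e.$$
We have $\|\mathbf a\|_\infty^2\le\max_iA_{ii}=o(t^{-2})$. So for $|\lambda|=O(t)$, the conditional log moment generating function of $\mathbf a^T\mathbf e$ is at most $\{\sigma^2+o(1)\}\lambda^2/2$. Hence $\mathbf a^T\mathbf e\ge-\sigma t_1-o(t)$ outside an event of probability $e^{-x_1}$.

Next, $\|g_j\|_\infty^2\log p=o(n\theta)$. This follows from (4) when $n\theta/\log p\to\infty$. Along a subsequence where that ratio is bounded, $\int g_j^2\le\nu^{2/5}\theta\to0$, and the derivative bound forces $\|g_j\|_\infty\to0$. Chernoff's bound now gives $\|\mathbf g\|^2\ge\{1-o(1)\}n\theta$ outside an event of probability $p^{-2}$.

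Finally, Bernstein's inequality and (2) give $\sum_iA_{ii}Y_i^2\le Cm$ outside an event of probability $p^{-2}$. Subtracting this diagonal term from $\|A\mathbf Y\|^2$ proves (b). ∎

### 3.3. The boundary function

Comparing Lemma 3(a) with (3), for $m=m_*/\ell$, leads to the function
$$\Gamma_r(u,v)=\inf_{W\in\mathcal W_r,\ \ell>0}\Big\{\ell^{2r}b(W)+(\|W\|-1)u+\sqrt{v^2+\operatorname{tr}W^2/\ell}\Big\}.\tag{12}$$
Here $u\in[0,\infty]$, $v\in[0,\infty)$ and $0\cdot\infty=0$. The three terms are the lost signal, the amplified tolerance and the stochastic error. We now identify the dual problem, which supplies the least favorable priors. For ellipsoids and zero tolerance, such a saddle point argument goes back to Ermakov (1990).

For a centered random function $\phi$, let $\lambda_1(\phi)\ge\lambda_2(\phi)\ge\cdots$ be the eigenvalues of its covariance operator. A *profile* of length $T$ consists of the following.

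- A random function $\phi$ that takes finitely many values and has the same law as $-\phi$. Each value belongs to $H_r$ on $\mathbb R$, vanishes outside $[0,T]$ and has integral zero.
- Numbers $0\le\mu_k\le\lambda_k(\phi)$ with $\sum\mu_k^2\le T$.

Its *cost* and its *value* are, respectively,
$$\frac1T\sum_k\{\lambda_k(\phi)-\mu_k\}\qquad\text{and}\qquad\frac1T\sum_k\mu_k+v\Big(1-\frac1T\sum_k\mu_k^2\Big)^{1/2}.$$

**Proposition 1.** *$\Gamma_r(u,v)$ is the supremum of the values of the profiles with cost at most $u$. It is continuous on $[0,\infty]\times[0,\infty)$.*

*Proof.* **Step 1: no value exceeds $\Gamma_r$.** Let $R$ be the covariance operator of $\phi$, with eigenfunctions $\zeta_k$, and put $M=\sum\mu_k\zeta_k\otimes\zeta_k$. For an operator $0\preceq\mathcal K\preceq wI$,
$$\operatorname{tr}M=\operatorname{tr}\{(I-\mathcal K)R\}+\operatorname{tr}\{(\mathcal K-I)(R-M)\}+\operatorname{tr}(\mathcal KM).$$
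Consequently,
$$\sum\mu_k\le E\langle\phi,(I-\mathcal K)\phi\rangle+(w-1)\sum\{\lambda_k(\phi)-\mu_k\}+\|\mathcal K\|_{HS}\|\mu\|_2.\tag{13}$$
Concatenating independent copies of a profile preserves its cost and value, so $T$ may be taken arbitrarily large. Cover $[0,T]$ by $\lceil T/\ell\rceil$ intervals of length $\ell$, and let $\mathcal K$ act as $W$ on each. Each interval contributes at most $\ell^{2r+1}b(W)$ to the first term of (13). Divide by $T$, let $T\to\infty$ and apply the Cauchy–Schwarz inequality. The value is then at most the expression in (12).

**Step 2: a nearly optimal profile without boundary conditions.** Let $T$ be an integer. Let $H^\perp$ be the set of members of $H_r$ on $[0,T]$ that are orthogonal to the polynomials of degree less than $r$. This set is compact in $L^2$. Let $\Pi$ be the projection onto the Legendre polynomials of degrees $r,\dots,d-1$ on $[0,T]$. Choose $d$ so that $\|\phi-\Pi\phi\|\le1$ on $H^\perp$. Put $u'=u$ if $u<\infty$, and $u'=T^{-1}\sup_{H^\perp}\|\phi\|^2$ otherwise.

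Consider tuples $(R,R_0,M,z)$ of three symmetric operators on the range of $\Pi$ and one real number, subject to
$$R\in\operatorname{conv}\{\Pi\phi\otimes\Pi\phi:\phi\in H^\perp\},\quad R_0\succeq0,\quad\operatorname{tr}R_0\le u'T,\quad\frac{\operatorname{tr}M^2}{T}+z^2\le1.$$
They form a compact convex set. For a symmetric $W'$, the function
$$T^{-1}\operatorname{tr}\{(I-W')(R-R_0)+W'M\}+vz$$
is affine in the tuple and affine in $W'$. By the minimax theorem (Sion, 1958), the maximum over tuples and the infimum over $W'$ can be exchanged. For fixed $W'$, the maximum equals
$$\frac1T\sup_{H^\perp}\langle\Pi\phi,(I-W')\Pi\phi\rangle+u'\{\lambda_{\max}(W')-1\}_++\sqrt{v^2+\operatorname{tr}W'^2/T}.$$
Replacing $W'$ by its positive part does not increase this expression. When $u=\infty$, capping its eigenvalues at one does not increase it either, by the choice of $u'$. Taking $W=I_r\oplus W'$ and $\ell=T$ in (12) shows that the expression is at least $\Gamma_r(u,v)-1/T-\sqrt{r/T}$.

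For a fixed tuple, the infimum over $W'$ is finite only if $M=R-R_0$. Hence there is a tuple with $M=R-R_0$ and
$$T^{-1}\operatorname{tr}M+vz\ge\Gamma_r(u,v)-o(1)\qquad(T\to\infty).$$
Write $R$ as the covariance of $\Pi\phi$, where $\phi$ is symmetric and takes finitely many values in $H^\perp$. With $M_+$ the positive part of $M$, set
$$\mu_k=\lambda_k(M_+)+\lambda_k(\phi)-\lambda_k(\Pi\phi).$$
Since $M\preceq R$, the min-max principle gives $0\le\mu_k\le\lambda_k(\phi)$. Moreover,
$$\sum\{\lambda_k(\phi)-\mu_k\}\le u'T,\qquad\sum\mu_k\ge\operatorname{tr}M,\qquad\|\mu\|_2\le\|M\|_{HS}+1.$$
Divide $\mu$ by $1+T^{-1/2}$ and $\phi$ by the square root of that number. Then sort $\mu$ in decreasing order, which preserves $\mu_k\le\lambda_k(\phi)$. The result has cost at most $u$ and value at least $\Gamma_r(u,v)-o(1)$. It meets all the requirements for a profile, except that $\phi$ need not extend smoothly by zero.

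We shall replace $\phi$ by a function $\tilde\phi$ that does extend, and $\mu_k$ by $\tilde\mu_k=\min\{\mu_k,\lambda_k(\tilde\phi)\}$. The loss is controlled as follows. Let $Q,Q'$ be orthogonal projections, with $Q'$ of codimension $k_0$. Then
$$\Big(\sum_k\tilde\mu_k\Big)^{1/2}\ge\Big(\sum_{k>k_0}\mu_k\Big)^{1/2}-\big(E\|Q'\phi-Q\tilde\phi\|^2\big)^{1/2}.\tag{14}$$
Indeed, $\lambda_k(\tilde\phi)\ge\lambda_k(Q\tilde\phi)$ and $\lambda_k(Q'\phi)\ge\lambda_{k+k_0}(\phi)$. Thus $\tilde\mu_k^{1/2}\ge\mu_{k+k_0}^{1/2}-d_k$, where $d_k=|\lambda_k(Q'\phi)^{1/2}-\lambda_k(Q\tilde\phi)^{1/2}|$. By Mirsky (1960), the $\ell^2$ distance between the singular values of two finite-rank operators is at most their Hilbert–Schmidt distance. So $\sum d_k^2\le E\|Q'\phi-Q\tilde\phi\|^2$, and (14) follows.

**Step 3: the boundary conditions when $u<\infty$.** Taylor approximation on unit intervals gives $\sum_{k>rT}\lambda_k(\phi)\le T$. Hence $\sum\mu_k\le(\sqrt r+1)T$ and $E\|\phi\|^2=O(T)$. The event $\mathcal G=\{\|\phi\|\le T^{2/3}\}$ therefore has probability $1-O(T^{-1/3})$. On $\mathcal G$, the derivatives of $\phi$ of orders $0,\dots,r-1$ are uniformly $O(T^{2/3})$. This follows from Taylor approximation and the equivalence of norms for polynomials on unit intervals.

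Choose a smooth $\chi$ with values in $[0,1]$ that is supported in $(0,T)$ and equals one on $[T^{3/4},T-T^{3/4}]$. We may take its derivatives of orders $1,\dots,r$ to be $O(T^{-3/4})$. Put $\bar\phi=\int\chi\phi/\int\chi$. Since $\int\phi=0$, we have $|\bar\phi|\le CT^{-5/8}\|\phi\|$. Define
$$\tilde\phi=(1-CT^{-1/12})\,\chi\,(\phi-\bar\phi)\,1_{\mathcal G}.$$
This function has integral zero. For large $C$, Leibniz's rule shows that $\tilde\phi\in H_r$ on $\mathbb R$. Also $\tilde\phi$ is the image of $\phi1_{\mathcal G}$ under a linear contraction. Thus $\lambda_k(\tilde\phi)\le\lambda_k(\phi)$, and $(\tilde\phi,\tilde\mu)$ is a profile with cost at most $u$.

Split $[0,T]$ into $\lfloor T/\log T\rfloor$ equal pieces. Let $Q'$ remove the polynomial component of degree less than $r$ on each piece. Let $Q$ be $Q'$ followed by restriction to the pieces where $\chi=1$. Then $k_0=o(T)$, so $\sum_{k\le k_0}\mu_k\le\sqrt{k_0T}=o(T)$. Taylor approximation on each piece gives
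$$E\|Q'\phi-Q\tilde\phi\|^2\le C(\log T)^{2r}(T^{3/4}+T^{2/3}+T^{5/6})=o(T).$$
By (14), the value falls by at most $o(1)$.

**Step 4: the boundary conditions when $u=\infty$.** Fix $T$ and $\eta>0$. Concatenate $N$ independent copies of the function from Step 2 to obtain $\phi^\circ$ on $[0,NT]$, and repeat each $\mu_k$ $N$ times. Let $U$ be the piecewise $r$th derivative of $\phi^\circ$, extended by zero, and put
$$G(x)=\int_{-\infty}^x\frac{(x-y)^r}{r!}U(y)\,dy.$$
On each of the $N$ pieces, $G'-\phi^\circ$ is a polynomial of degree less than $r$. Beyond $NT$, $G$ is a polynomial of degree at most $r$. By independence and symmetry, $E\{G^{(k)}(NT)^2\}=O(N^{2(r-k)+1})$ for $0\le k\le r$.

Let $\chi(x)=\chi_0\{x/(NT)\}$, where $\chi_0$ is smooth, equals one on $(-\infty,1]$ and vanishes on $[1+\eta,\infty)$. Then
$$\sup_{x>NT}|(\chi G)^{(r+1)}(x)|\le C\sum_{k=0}^rN^{k-r-1}|G^{(k)}(NT)|.$$
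The right side has second moment $O(1/N)$. Let $\mathcal G$ be the event that it is at most one, and put $\tilde\phi=(\chi G)'1_{\mathcal G}$. This gives a profile of length $(1+\eta)NT$.

Let $Q$ restrict to $[0,NT]$ and remove the polynomial component of degree less than $r$ on each piece. Then $Q\tilde\phi=\phi^\circ1_{\mathcal G}$, so $E\|\phi^\circ-Q\tilde\phi\|^2=O(1)$. Apply (14) to $\phi^\circ$ with $Q'=I$. Letting $N\to\infty$, then $\eta\downarrow0$, and then $T\to\infty$ gives values approaching $\Gamma_r(\infty,v)$.

**Step 5: continuity.** By (12), $\Gamma_r$ is 1-Lipschitz in $v$. As a function of $u\in[0,\infty)$ it is finite, nondecreasing, concave and upper semicontinuous, and hence continuous. Every profile has finite cost, so the dual formula gives continuity at $u=\infty$. ∎

The next result confines $\Gamma_r$ to a narrow explicit range. Define
$$\iota_r=\frac1{2\pi}\int(1-\omega^{2r})_+^2\,d\omega=\frac{8r^2}{\pi(2r+1)(4r+1)},\qquad\Gamma_r^E(v)=\min_{h>0}\Big\{h^{2r}+\sqrt{v^2+\iota_r/h}\Big\}.$$
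The number $\Gamma_r^E(0)=(1+\frac1{4r})(4r\iota_r^{2r})^{1/(4r+1)}$ is Ermakov's Sobolev constant in our normalization.

**Proposition 2.** *For all $u$ and $v$,*
$$(8/\pi^2)^{1/(4r+1)}\,\Gamma_r^E(v)\le\Gamma_r(u,v)<\Gamma_r^E(v).$$
*In particular, $0.715<\Gamma_2(u,0)<0.733$.*

*Proof.* For the upper bound, put
$$q(\omega)=\tfrac78+\tfrac18(2\cos\omega-\cos2\omega)=1+\tfrac14\cos\omega\,(1-\cos\omega),\qquad k(\omega)=\{1-\omega^{2r}q(\omega)\}_+.$$
We have $q\ge1/2$ everywhere, and $q>1$ for $0<|\omega|<\pi/2$. Hence $k$ vanishes for $|\omega|\ge1$, and $\iota=(2\pi)^{-1}\int k^2<\iota_r$.

Let $\mathcal K$ be the Fourier multiplier $k(h\omega)$, compressed to $[0,T]$. Then $0\preceq\mathcal K\preceq I$ and $\|\mathcal K\|_{HS}^2\le T\iota/h$. For a value $\phi$ of a profile, write $U=\phi^{(r)}$ and $U_\pm=U(\cdot\pm h)$. Since $1-k\le\omega^{2r}q$, Plancherel's theorem gives
$$\langle\phi,(I-\mathcal K)\phi\rangle\le h^{2r}\int\Big\{\tfrac78U^2+\tfrac18(U_-U+UU_+-U_-U_+)\Big\}\le h^{2r}T.$$
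For the last step, the integrand vanishes outside $[0,T]$, and the classical triangle inequality for signs gives $xy+yz-xz\le1$ on $[-1,1]^3$. By (13), every profile has value at most $h^{2r}+(v^2+\iota/h)^{1/2}$. Proposition 1 now gives the strict upper bound.

For the lower bound, fix $W$ and put $k_W(\omega)=\langle e^{i\omega\cdot},We^{i\omega\cdot}\rangle$. The Cauchy–Schwarz inequality and Plancherel's theorem give $(2\pi)^{-1}\int k_W^2\le\operatorname{tr}W^2$.

Test $b(W)$ on the mean-zero periodic function whose $r$th derivative is $\operatorname{sign}\sin(\omega x+\vartheta)$, and average over the phase $\vartheta$. The Fourier series of the square wave gives
$$\frac{8}{\pi^2\omega^{2r}}\sum_{l=1,3,5,\dots}l^{-2r-2}\{1-k_W(l\omega)\}\le b(W).$$
The weights $l^{-2r-2}$ sum to at least one. So a fixed convex combination of the nonnegative functions $k_W(l\,\cdot)$ dominates $\{1-\pi^2b(W)\omega^{2r}/8\}_+$. Taking $L^2$ norms yields
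$$\operatorname{tr}W^2\ge\iota_r\{\pi^2b(W)/8\}^{-1/(2r)}.$$
Insert this in (12), drop the term in $u$, and substitute $\ell^{2r}b(W)=(8/\pi^2)^{1/(4r+1)}h^{2r}$. This proves the lower bound. Finally, $\Gamma_2^E(0)\approx0.7324$ and $(8/\pi^2)^{1/9}\approx0.9769$. ∎

### 3.4. Selection consistency and its converse

With $\rho$ as in (9), define the boundary
$$\Delta_n(r,L)=\rho\,\Gamma_r(u_n,v_n)+\frac{\sigma^2t^2}{n},\qquad u_n=\frac{D_n}{\rho},\qquad v_n=\frac{2\sigma t\sqrt{D_n/n}}{\rho}.\tag{15}$$
Put $\Delta_n^0=2\sigma t\sqrt{D_n/n}+\sigma^2t^2/n$. By (12) and Proposition 2,
$$\Delta_n^0\le\Delta_n\le\Delta_n^0+C\rho,\qquad\Delta_n\asymp\Big(\frac{\sqrt{\log p}}{n}\Big)^{4r/(4r+1)}+\sqrt{\frac{D_n\log p}{n}}+\frac{\log p}{n}.\tag{16}$$

**Condition 4.** *For each smoothness order $r$ under consideration,*
$$\frac{\log p}{n^{1/(2r+1)}}+\frac{n^{1/(2r+1)}}{\log p}+\frac{nD_n}{\log p}\to\infty.$$

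This condition is needed only for the exact constant. It excludes the subsequences on which both $\log p\asymp n^{1/(2r+1)}$ and $D_n=O(\log p/n)$. Equivalently, it excludes $\rho\asymp\Delta_n\asymp\log p/n$. Under Condition 4, every subsequence therefore has a further subsequence of one of two types.

- **Type I:** $\rho=o(\Delta_n)$, so that $\Delta_n\sim\Delta_n^0$.
- **Type II:** $n\rho/\log p\to\infty$, $u_n\to u\in[0,\infty]$ and $v_n\to v<\infty$. Then $\Delta_n\sim\rho\,\Gamma_r(u,v)$ by Proposition 1. By (9), $\bar m=m_*$ eventually, and $m_*/\log p\to\infty$.

**Theorem 2.** *Assume Conditions 1–4 and fix $\varepsilon>0$. If*
$$\theta_j\le D_n\quad(j\notin S),\qquad\theta_j\ge D_n+(1+\varepsilon)\Delta_n(r_j,L_j)\quad(j\in S),$$
*then $P(\hat S=S)\to1$. Without Condition 4, the same conclusion holds if $1+\varepsilon$ is replaced by any sequence tending to infinity.*

*Proof.* By Theorem 1 and (8), it suffices to prove $P(j\notin\hat S,\ \Xi\le t)=o(1/s)$ for every sequence $j=j_n\in S$. We may pass to subsequences. In particular, we take $r_j=r$ to be constant and assume that $n\Delta_n/\log p$ either diverges or is bounded. For $m\asymp\bar m$, (9) gives
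$$\beta=O(n\rho)+o(\log p),\qquad t\sqrt m=O(n\rho).\tag{17}$$

First suppose that $n\Delta_n/\log p\to\infty$. We may assume Type I or Type II, whether or not Condition 4 holds. There are a fixed rational $W\in\mathcal W_r$ and candidates $m\asymp\bar m$ such that, eventually,
$$\beta b(W)+(w-1)nD_n+t\sqrt{V(D_n)}\le(1+\varepsilon/2)\,n\Delta_n.\tag{18}$$
In Type I, take $W=I_r$ and use (17). In Type II, take $(W,\ell)$ nearly attaining $\Gamma_r(u,v)$, with $w=1$ if $u=\infty$, and take $m\sim m_*/\ell$. Rational matrices suffice by continuity. By (9), the left side of (18) divided by $n\rho$ then tends to the expression in (12).

Put $\theta_0=D_n+(1+\varepsilon)\Delta_n$. By (18), both $\theta_0$ and $w^2D_n$ equal $D_n+O(\Delta_n)$. Since $t^2=o(n\Delta_n)$, both $t\sqrt{V(\theta_0)}$ and $t\sqrt{V(w^2D_n)}$ equal $t\sqrt{V(D_n)}+o(n\Delta_n)$. By (17), $\beta=O(n\Delta_n)$ and $t\sqrt\beta=o(n\Delta_n)$.

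Let $\Psi(\theta)$ be the lower bound in Lemma 3(a) minus $n\operatorname{pen}(m,W)+wt$, with the $o(\cdot)$ terms held at fixed nonnegative values. The estimates above give
$$\Psi(\theta_0)\ge\{\varepsilon/2-o(1)\}\,n\Delta_n>0.$$
The function $\Psi$ is convex and $\Psi(0)<0$. Hence $\Psi(\theta_j)>0$ for $\theta_j\ge\theta_0$. By Lemma 3(a) and (8), $j$ is selected outside an event of the required probability.

Now suppose that $n\Delta_n=O(\log p)$, so that $nD_n=O(t^2)$. Take $W=I_r$ and $m\sim\bar m$. Condition 4 forces $n\rho=o(t^2)$. By (17), $\beta+m=o(t^2)$, and so
$$n\operatorname{pen}(m,W)=(\sqrt{nD_n}+\sigma t_0)^2+o(t^2).$$
By (16), $n\theta_j\ge(\sqrt{nD_n}+\sigma t)^2+\varepsilon\sigma^2t^2$. Thus $\sqrt{n\theta_j}\ge(1+c)(\sqrt{nD_n}+\sigma t)$ for some $c>0$. Lemma 3(b) and (8) show that $j$ is selected.

If Condition 4 is dropped in this second case, we still have $\beta+m+n\operatorname{pen}(m,W)=O(t^2)$. The diverging factor gives $n\theta_j/t^2\to\infty$, and Lemma 3(b) applies again. ∎

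For the converse, fix $r$ and $L$. Let $\mathcal P_n(C_n,D_n)$ be the set of distributions with the following properties.

- Every $X_j$ is uniform, and $\mathbf X$ has a positive joint density.
- $EY=0$ and $|Y|\le\sigma$.
- The regression function $E(Y\mid\mathbf X)$ depends on exactly the coordinates in a set $S$ of size $s$, and $Y$ is independent of $\mathbf X_{S^c}$ given $\mathbf X_S$.
- For $j\in S$, $g_j/L\in H_r$ and $\theta_j\ge C_n$. For $j\notin S$, $\theta_j\le D_n$.

These distributions satisfy Condition 3, and they satisfy Condition 2 with $K^2=\sigma^2/\log2$.

**Theorem 3.** *Assume Conditions 1 and 4, let $3\le s\le p/2$, and fix $\varepsilon\in(0,1)$. If $C_n\le D_n+(1-\varepsilon)\Delta_n(r,L)$, then*
$$\sup_{\tilde S}\ \inf_{P\in\mathcal P_n(C_n,D_n)}P(\tilde S=S)\to0.$$
*The supremum is over all procedures, including those that use the predictors jointly and know $s,r,L,\sigma,C_n$ and $D_n$. Without Condition 4, the conclusion holds if $C_n-D_n=o(\Delta_n)$.*

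*Proof.* We argue along subsequences.

**Step 1: priors for the marginal regression functions.** In Type II, use Proposition 1 to choose a profile with cost at most $u$ and value at least $(1-\varepsilon/2)\Gamma_r(u,v)$. In all other cases, take the zero profile. Put
$$\phi_1=\phi,\qquad\phi_0=\sum_k\pm\{\lambda_k(\phi)-\mu_k\}^{1/2}\zeta_k,$$
with independent fair signs. Both functions are symmetric, take finitely many bounded values and have integral zero. Let $R_0,R_1$ be their covariance operators, and set
$$q_k=\frac{\operatorname{tr}R_k}{T},\qquad z^2=1-\frac{\|R_1-R_0\|_{HS}^2}{T},\qquad z\ge0.$$
The cost of the profile is $q_0$, and its value is $q_1-q_0+vz$.

Fix a small $\eta>0$. Fix a smooth $\varphi$ supported in $(1-\eta,1)$, with $\int\varphi=0$ and $\int\varphi^2=1$. Let $N=\lfloor(1-\eta)m_*/T\rfloor$. For $k=0,1$, define
$$G_k(x)=\sqrt\rho\sum_{b=0}^{N-1}\phi_{k,b}(m_*x-bT)+a_k\varphi(x),$$
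where the $\phi_{k,b}$ are independent copies of $\phi_k$, and
$$a_0=\{D_n-(1-\eta/2)\rho q_0\}^{1/2},\qquad a_1=a_0+z\sigma t\sqrt{(1-\eta)/n}.$$
The bound on the cost makes $a_0$ real for large $n$. We have $\int G_k=0$ and $\|G_k\|_\infty\to0$. Since $\sqrt\rho\,m_*^r=L$ and $a_1\to0$, we also have $G_1/L\in H_r$ for large $n$.

In Type II we have $m_*\gg\log p$. By Hoeffding's inequality, outside an event of probability $p^{-2}$,
$$\|G_k\|^2=a_k^2+\{1-\eta+o(1)\}\rho q_k.$$
If $v>0$, then $u_n=v_n^2n\rho/(4\sigma^2t^2)\to\infty$, so $a_0^2\sim D_n$. Hence, for every $v$,
$$\|G_0\|^2\le D_n,\qquad\|G_1\|^2\ge D_n+\rho\{(1-\eta)(q_1+vz)-q_0-o(1)\}.$$
For small $\eta$, the last bound exceeds $C_n$.

With the zero profile, $\|G_0\|^2=D_n$ and $\|G_1\|^2\ge D_n+(1-\eta)\Delta_n^0$. This exceeds $C_n$ in Type I. On a subsequence excluded by Condition 4 we have $\Delta_n^0\asymp\Delta_n$, so it also exceeds $C_n$ there when $C_n-D_n=o(\Delta_n)$.

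**Step 2: a joint distribution.** Let $X_1,X_2$ be independent and uniform, and let $c>0$ be small. Put $Z=1$ if
$$(X_2-X_1)\bmod1<\tfrac12+c\sin2\pi X_1,$$
and put $Z=-1$ otherwise. With $F(x)=x+\frac12+c\sin2\pi x$, direct calculation gives
$$E(Z\mid X_1)=2c\sin2\pi X_1,\qquad E(Z\mid X_2)=2c\sin\{2\pi F^{-1}(X_2)\}.$$
In particular $EZ=0$. Both functions are nonconstant, and their $r$th derivatives are bounded by $L/\sigma$ when $c$ is small.

Choose a rectangle on which $Z=1$. Let $\chi=\chi_1(X_1)\chi_2(X_2)$ be nonzero and supported in that rectangle, with $|\chi|\le1$ and $\int\chi_1=\int\chi_2=0$.

Draw $S'$ uniformly from the subsets of $\{3,\dots,p\}$ of size $s-2$, and put $S=S'\cup\{1,2\}$. For $j\ge3$, draw $g_j$ independently, as $G_1$ if $j\in S'$ and as $G_0$ otherwise. Let $\sigma'=\sigma(1-n^{-2})$. Given $(X_1,X_2)$, let the $X_j$, $j\ge3$, be independent with densities $1+Zg_j/\sigma'$. With an independent Bernoulli variable $J$ of mean $n^{-2}$, set
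$$Y=\sigma\Big\{(1-J)Z+J\chi\prod_{j\in S'}X_j\Big\}.$$

All marginals of $\mathbf X$ are uniform, and the joint density is positive. The term involving $\chi$ makes the regression function depend on every coordinate in $S$. That term has conditional mean zero given any single $X_j$, because $Z=1$ on its support and one of $\chi_1,\chi_2$ can be integrated out. Hence $E(Y\mid X_j)=g_j(X_j)$ for $j\ge3$. The signals $\theta_1,\theta_2$ are bounded away from zero. By Step 1, the distribution belongs to $\mathcal P_n(C_n,D_n)$ with prior probability $1-O(1/p)$. It remains to show that the Bayes probability of recovering $S$ tends to zero.

**Step 3: reduction to independent experiments.** Put $n'=n(1+\nu^{-1/3})$. For each $j\ge3$, independently, suppose that we observe two independent Poisson processes with intensities $(n'/2)(1\pm g_j/\sigma')$.

The original sample can be simulated from these processes. Generate the $(X_{i1},X_{i2},Z_i)$, put $Y_i=\sigma Z_i$, and fill column $j$ with randomly ordered points from the process of sign $Z_i$. The simulation fails only if some $J_i=1$ or some process has too few points. The first event has probability at most $1/n$. With probability tending to one, each sign occurs at most $(n+n')/4$ times. Chernoff's bound then bounds the probability of the second event by $2p\exp(-c\nu^{1/3}\log p)=o(1)$. So it suffices to treat the Poisson experiment.

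In that experiment, column $j$ has a mixture law $P_1$ if $j\in S'$ and a mixture law $P_0$ otherwise. Let $\Lambda=\log(dP_1/dP_0)$. We claim that for every fixed real $\gamma$,
$$\log E_0e^{\gamma\Lambda}=\tfrac12\gamma(\gamma-1)(1-\eta)t^2+o(t^2).\tag{19}$$

**Step 4: proof of (19).** The $N$ blocks and the interval $(1-\eta,1)$ contribute independently. On the latter interval put $\psi_k=a_k\varphi/\sigma'$. Its contribution is
$$\frac{n'}2\sum_\pm\int\big\{(1\pm\psi_1)^\gamma(1\pm\psi_0)^{1-\gamma}-\gamma(1\pm\psi_1)-(1-\gamma)(1\pm\psi_0)\big\}.$$
Since $\|\psi_k\|_\infty\to0$, expansion in $\psi_1-\psi_0$ shows that this equals $\frac12\gamma(\gamma-1)(1-\eta)z^2t^2+o(t^2)$. This proves (19) for the zero profile.

In Type II, consider one block and put $\varsigma=n\rho/(\sigma^2m_*)=t\sqrt{2/m_*}$, which tends to zero. Take as reference measure the law in which both intensities equal $n'/2$. For a fixed value $\psi$ of $G_k/\sigma'$ on the block, the likelihood ratio is $\mathcal L_\psi=\prod\{1\pm\psi(x)\}$, where the product runs over the points with their signs. We have
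$$\tfrac12(\mathcal L_\psi+\mathcal L_{-\psi})=e^{I_2}\cosh I_1,\qquad I_1=\sum\pm\operatorname{artanh}\psi(x),\qquad I_2=\tfrac12\sum\log\{1-\psi(x)^2\}.$$
The block has length $T/m_*$, and $\psi^2/\varsigma=O(m_*/n)$. By the exponential formula for Poisson processes, $I_1/\sqrt\varsigma$ and $I_2/\varsigma$ have bounded exponential moments of every order. Consequently, the mixture likelihood ratios $\mathcal L_0,\mathcal L_1$ satisfy $\mathcal L_k-1=O(\varsigma)$ and $1/\mathcal L_k=O(1)$ in every $L^q$, $q<\infty$. Taylor's theorem and Hölder's inequality give
$$E(\mathcal L_1^\gamma\mathcal L_0^{1-\gamma})=1+\tfrac12\gamma(\gamma-1)E(\mathcal L_1-\mathcal L_0)^2+O(\varsigma^3).$$
Next, $E(\mathcal L_\psi\mathcal L_{\psi'})=\exp(n'\langle\psi,\psi'\rangle)$. Averaging over the symmetric priors yields
$$E(\mathcal L_1-\mathcal L_0)^2=\tfrac12\varsigma^2\|R_1-R_0\|_{HS}^2+o(\varsigma^2)=\frac{t^2}{m_*}\{T(1-z^2)+o(1)\}.$$
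The $N$ blocks therefore contribute $\frac12\gamma(\gamma-1)(1-\eta)(1-z^2)t^2+o(t^2)$. Adding the two contributions proves (19).

**Step 5: failure of the Bayes rule.** Put $b_n=(1-\eta)t^2$. We use the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) in the following form. If $b_n^{-1}\log Ee^{\gamma\Lambda}\to c\gamma+\gamma^2/2$ for all real $\gamma$, then $\Lambda/b_n$ satisfies a large deviation principle with speed $b_n$ and rate $(x-c)^2/2$. By (19), this applies with $c=-1/2$ under $P_0$ and with $c=1/2$ under $P_1$.

Pass to a subsequence on which $t_0/t\to\kappa\in[1/2,1]$. Choose $y$ with $\kappa<y<\kappa/\sqrt{1-\eta}$, and put $c_n=(y-\frac12)b_n$. Then
$$P_0(\Lambda>c_n)\ge e^{-y^2b_n/2-o(t^2)},\qquad P_1(\Lambda<c_n)\ge e^{-(1-y)_+^2b_n/2-o(t^2)}.$$
The first bound gives $(p-s)P_0(\Lambda>c_n)\to\infty$. If $\kappa<1$, the second gives $(s-2)P_1(\Lambda<c_n)\to\infty$. If $\kappa=1$, then $y>1$ and $P_1(\Lambda<c_n)\to1$.

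By independence, with probability tending to one, some column outside $S'$ has a larger likelihood ratio than some column in $S'$. The Bayes rule selects the $s-2$ largest likelihood ratios, so its probability of success tends to zero. ∎

## 4. Implementation issues

### 4.1. An importance measure

Feng et al. (2018) avoid their unknown penalty constant by ranking the predictors. Here a ranking removes the need to know the tolerance. Write $\operatorname{pen}_D$ for (3) with $D_n$ replaced by $D$, and define
$$IM_j=\sup\{D\ge0:\ \hat\theta_j(m,W)>\operatorname{pen}_D(m,W)\text{ for some admissible }(m,W)\},$$
with $\sup\emptyset=0$. This measure does not depend on $D_n$, $s$, $r_j$ or $L_j$.

**Corollary 1.** *Under the assumptions of Theorem 2,*
$$P\Big(\min_{j\in S}IM_j>\max_{j\notin S}IM_j\Big)\to1.$$
*Under the assumptions of Theorem 3, no ranking has this property uniformly over $\mathcal P_n(C_n,D_n)$.*

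*Proof.* The penalty is continuous and strictly increasing in $D$, so $\hat S=\{j:IM_j>D_n\}$. This gives the first claim. A ranking with the stated property would recover $S$ from its top $s$ entries, which contradicts Theorem 3. ∎

### 4.2. Computation

For a given predictor and candidate, $\hat\theta_j$ and the diagonal of $A$ can be computed from the matrices $\Phi$ in $O(nd^2)$ operations. The total cost is therefore $np$ times a power of $\log n$. The problem (12) never has to be solved, because the criterion searches over $W$. The list of matrices grows slowly, however, and we make no claim that the limiting constant is approached at moderate sample sizes.

## 5. Discussion

Theorems 2 and 3 replace the sufficient condition (1) by the boundary $C_n-D_n\sim\Delta_n$. Several points remain open.

- When $\log p\asymp n^{1/(2r+1)}$ and $D_n=O(\log p/n)$, we have determined only the order of the boundary.
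- The function $\Gamma_r$ has matching primal and dual formulas but no closed form. For $r=2$, Proposition 2 locates it to within $2.4\%$. We do not know whether it varies with $u$.
- The criterion uses the bound $\sigma^2$, and optimality refers to the class defined by that bound.

Like (1), our assumptions restrict only the marginal signals. In the proof of Theorem 3, most important predictors have very small effects given the others. If conditional effects are also bounded below, an iterative procedure may succeed with a smaller marginal gap.
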